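\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defnn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Classification Problem on Retiming of\\ Boolean Control Networks with Stage Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean control network (BCN) with stage costs is described by a min-plus matrix, whose $k$th power lists the optimal costs of steering one state to another in exactly $k$ time steps. A \emph{retiming} splits the update into two controlled stages and exchanges them, replacing a matrix $RS$ by $SR$. We determine when two BCNs are connected by retimings, with intermediate networks of any size. A complete invariant consists of the long-horizon transfer costs between the optimal recurrent regimes, the optimal periodic costs of each strongly connected component, and the return times of each optimal regime. This classifies min-plus matrices up to strong shift equivalence, and shows that the relation is decidable for rational costs. For cost-free networks with at most $N$ states and index of convergence at most $\kappa$, we further prove that $O(\kappa\log^*N)$ retimings suffice whenever any number does. This order is optimal for $N\ge\kappa^2$.
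\end{abstract}

\section{Introduction}

Boolean networks go back to Kauffman's work on gene regulation~\cite{kauffman}. Adding external inputs gives a Boolean control network (BCN), which the semi-tensor product turns into a system on $N=2^n$ states, where $n$ is the number of variables~\cite{cheng}. This form has led to tests for controllability~\cite{zhao} and $k$ fixed-time controllability~\cite{laschov}, and to a theory of optimal control with stage costs~\cite{fornasini}.

Zhu, Gao, Liu and Gui~\cite{zhu} studied the \emph{set of reachable time steps} $\rho(i,j)$, which consists of all $k$ such that state $i$ can be steered to state $j$ in exactly $k$ steps. They sorted the pairs into four categories by the finiteness of this set and of its complement. They then showed that the category depends only on the strongly connected components of the two states. The long-horizon behavior of a BCN thus has a summary that can be much smaller than the network.

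We ask the converse question. How much of a network is determined by data of this kind? If two networks have the same data, can one be transformed into the other, and in how many steps? For controllable linear systems the corresponding answer is Brunovsk\'y's theorem, by which the controllability indices determine a system up to feedback and changes of coordinates~\cite{brunovsky}. For BCNs the appropriate transformation is retiming, a name we borrow from circuit design~\cite{leiserson}. Theorem~\ref{thm:main} gives a complete invariant under retiming for BCNs with arbitrary real stage costs, controllable or not. Theorem~\ref{thm:lag} bounds the number of retimings between cost-free networks.

There are two reasons for this study. The first is model reduction. A chain of $\ell$ retimings translates the trajectories of either network into trajectories of the other. The translation reads $\ell+1$ consecutive states, and raises the total cost by at most a constant independent of the horizon. Our results say when one model can replace another in this way. For example, a controllable BCN with a unique optimal cycle is determined, up to retiming, by its optimal cost over periodic trajectories of each period.

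The second reason is that equivalence under retiming is Williams' \emph{strong shift equivalence}~\cite{williams}, taken over the min-plus semiring. Over the nonnegative integers, its long-horizon counterpart, called shift equivalence, does not imply it even for primitive matrices~\cite{kr99}. We find all the obstructions in the min-plus case.

The closest earlier work is by Kim and Roush and concerns Boolean matrices, that is, cost-free networks. In~\cite{kr86} they characterize strong shift equivalence of many Boolean matrices by shift equivalence and a trace condition, and relate it to colorings of iterated edge graphs. They return to the Boolean case in~\cite{kr92}. We could not consult that paper, and we claim no priority for the cost-free criterion in Corollary~\ref{cor}(2). A complete invariant for Boolean shift equivalence is given in~\cite{akin}, and a related homotopy equivalence of subshifts is studied in~\cite{poirier}. To our knowledge, the classification with costs and the sharp bound of Theorem~\ref{thm:lag} are new. Our proofs use state splitting~\cite{williams}, edges with durations as in~\cite{bw}, and the marker method of Krieger and Boyle~\cite{krieger,boyle}. The factor $\log^*N$ comes from the coloring arguments of~\cite{cole,harner,linial}.

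Section~\ref{sec:2} formulates the problem and collects the background. Section~\ref{sec:3} states and proves the results. Section~\ref{sec:4} gives examples, and Section~\ref{sec:5} concludes.

We use the following notations: $\mathbb Z^+$ -- the positive integers; $[a,b]$ -- the integers from $a$ to $b$; $RS$ -- the min-plus product of matrices over $\mathbb R\cup\{\infty\}$, so that $(RS)(i,k)=\min_j\{R(i,j)+S(j,k)\}$; $I=A^0$ -- the matrix with $0$ on the diagonal and $\infty$ elsewhere; $x[s,t]$ -- the word $x_s\cdots x_t$; $\log^*N$ -- the least $j\ge1$ such that $j$ applications of $\log_2$ bring $N$ to at most $1$. Unspecified matrix entries are $\infty$. Constants in $O(\cdot)$ are absolute.

\section{Problem Formulation and Backgrounds}\label{sec:2}

\subsection{Problem formulation}

Consider a BCN in algebraic form,
\begin{equation}
x(t+1)=L\ltimes u(t)\ltimes x(t),
\end{equation}
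with states numbered $1,\dots,N$ and a real stage cost $g(x,u)$. Its \emph{cost matrix} is
\[
A(i,j)=\min\{g(i,u): u\text{ drives $i$ to $j$ in one step}\},
\]
where $\min\emptyset=\infty$. Then $A^k(i,j)$ is the optimal cost of steering $i$ to $j$ in exactly $k$ steps, and
\[
\rho(i,j)=\{k\in\mathbb Z^+:A^k(i,j)<\infty\}.
\]
We identify BCNs with the same cost matrix, since state feedback lets each reproduce the trajectories of the other at no greater cost. A matrix is \emph{cost-free} if its entries lie in $\{0,\infty\}$. Such matrices multiply like Boolean matrices.

Suppose that the update has two stages $x\to y\to x'$, each with its own inputs, and with cost matrices $R$ and $S$. The network has matrix $RS$. Storing $y$ instead of $x$ gives a network with matrix $SR$.

\begin{defnn}[Retiming]
Square matrices $A$ and $B$ differ by a retiming, written $A\sim B$, if $A=RS$ and $B=SR$ for some rectangular $R,S$ over $\mathbb R\cup\{\infty\}$. They are {\rm equivalent} if a finite chain of retimings joins them. The least length of such a chain is $\dist(A,B)$.
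\end{defnn}

\begin{rmk}
A chain between two BCNs can be made to consist of BCNs without changing its length. First discard, in every matrix, the vertices from which no infinite walk starts. Every row of every factor then has a finite entry, so each factor is realized by a stage whose input selects the next state. Then duplicate vertices until all orders are powers of two. Also, replacing all finite entries by $0$ preserves products. A chain between cost-free matrices can therefore be taken cost-free.
\end{rmk}

\begin{problem}
Determine when two BCNs are equivalent, and how many retimings are needed.
\end{problem}

\subsection{Backgrounds}

\subsubsection{Weighted digraphs}
We identify a square matrix with the weighted digraph whose edges are its finite entries. A walk is \emph{matched} by another walk that has the same endpoints, the same length, and no greater cost. A digraph is \emph{essential} if each vertex has a predecessor and a successor. Each of its walks then extends to a bi-infinite walk.

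Besides relabeling, two simple operations take one retiming each. A \emph{change of potential} replaces $A(u,v)$ by $A(u,v)+\psi(u)-\psi(v)$; here $S$ is diagonal. \emph{Trimming} deletes a set of vertices without predecessors; here $R$ consists of the retained columns of $A$, and $S$ of the retained rows of $I$. Vertices without successors are trimmed in the same way.

Following~\cite{zhu}, a strongly connected component that contains a cycle is called a T2SCC. For a vertex $a$ in a T2SCC, let $\lambda(a)$ be the least mean cost of a cycle in that T2SCC. A closed walk is \emph{critical} if it attains the least mean of its own T2SCC. The union of all critical cycles splits into strongly connected \emph{critical components}, whose vertices are the \emph{critical states}. These components are the optimal recurrent regimes. A closed walk is critical if and only if it lies in a critical component~\cite{bcoq}. A \emph{base list} $(a_1,\dots,a_s)$ contains exactly one state from each critical component.

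Throughout, $e$ denotes a common multiple of the cycle lengths of the networks being compared. Every critical state lies on a critical closed walk of length $e$. Inserting copies of this walk into another walk is called \emph{padding}. We need the following form of the standard turnpike property.

\begin{lem}\label{lem:turnpike}
Fix a base list and a positive multiple $\nu$ of $e$. Every sufficiently long walk is matched by a walk that contains a critical closed walk of length $\nu$ starting at a base state.
\end{lem}

\begin{proof}
A long walk has a segment of large length $k$, say from $u$ to $v$, inside one T2SCC. Subtract its $\lambda$ from all edge costs, so that this T2SCC has no negative cycle. Consider the walks in it from $u$ to $v$ that visit a base state and have length congruent to $k$ modulo $e$. Such walks exist, and one of them, $\omega$, has least cost. There are finitely many triples $(u,v,k\bmod e)$, so the length and cost of $\omega$ can be bounded independently of $k$.

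If the segment visits a critical state, it costs at least as much as $\omega$: we can insert a closed walk through a base state with cost zero and length divisible by $e$. Otherwise it decomposes into a path and cycles of positive cost, so its cost tends to infinity with $k$. In both cases, for large $k$, padding $\omega$ to length $k$ gives the required replacement.
\end{proof}

\subsubsection{The invariants}
Let $a,a'$ be critical states of $A$.
\begin{itemize}
\item The \emph{periodic cost} $\tau^A_a(p)$ is the least cost of a closed walk of length $p\ge1$ anywhere in the T2SCC of $a$.
\item The \emph{return set} $\Theta^A(a)$ is the set of positive lengths of closed walks anywhere in the critical component of $a$.
\item For $r\in\mathbb Z$, the \emph{transfer cost} is
\begin{equation}\label{eq:h}
h^A_r(a,a')=\lim_{\substack{k\to\infty\\k\equiv r\ ({\rm mod}\ e)}}\Big(A^k(a,a')-k\,\frac{\lambda(a)+\lambda(a')}{2}\Big).
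\end{equation}
\end{itemize}
Padding at the endpoint with the smaller $\lambda$ shows that the sequence in~\eqref{eq:h} is nonincreasing. The limit thus exists in $\mathbb R\cup\{\pm\infty\}$ and does not depend on the choice of $e$. It is less than $+\infty$ exactly when all large $k\equiv r$ belong to $\rho(a,a')$.

If the limit is finite, then $\lambda(a)=\lambda(a')$ and the sequence is eventually constant. Indeed, it is then a shortest-walk value in a finite digraph on pairs (vertex, time modulo $e$), and a finite such value is attained.

\subsubsection{Known results}
We use four published facts.
\begin{enumerate}
\item[(K1)] If $A$ is a single T2SCC with $\lambda=0$, then $A^{k+e}=A^k$ for all large $k$~\cite{bcoq}.
\item[(K2)] If $A$ is cost-free of order $N$, then $A^{k+e}=A^k$ for all $k\ge(N-1)^2+1$~\cite{schwarz}. The least $k\ge1$ with $A^{k+e}=A^k$ is the \emph{index of convergence} $\kappa(A)$.
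\item[(K3)] Two bi-infinite sequences with periods $p$ and $p'$ that agree at $p+p'$ consecutive places are equal~\cite{fine}.
\item[(K4)] On disjoint directed paths that are properly colored with $q$ colors, a maximal independent set can be chosen by one deterministic rule that inspects $O(\log^*q)$ vertices on each side~\cite{cole,linial}. Being local, the rule applies to infinite paths too.
\end{enumerate}

\section{Main Results}\label{sec:3}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be square matrices over $\mathbb R\cup\{\infty\}$ whose digraphs contain a cycle, such as the cost matrices of two BCNs. They are equivalent if and only if there are base lists $(a_1,\dots,a_s)$ of $A$ and $(b_1,\dots,b_s)$ of $B$, and real numbers $\psi_1,\dots,\psi_s$, such that for all $i,j$:
\begin{enumerate}
\item[(C1)] $h^A_r(a_i,a_j)=h^B_r(b_i,b_j)+\psi_i-\psi_j$ for all $r\in\mathbb Z$;
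\item[(C2)] $\tau^A_{a_i}(p)=\tau^B_{b_i}(p)$ for all $p\in\mathbb Z^+$;
\item[(C3)] $\Theta^A(a_i)=\Theta^B(b_i)$.
\end{enumerate}
\end{theorem}

Condition (C2) implies $\lambda(a_i)=\lambda(b_i)$, and we write $\lambda_i$ for this value. We prove necessity here and sufficiency in the next subsection.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part I]
Let $A=RS$ and $B=SR$ have vertex sets $V$ and $W$. We show that every base list of $A$ has a partner in $B$ satisfying (C1)--(C3). Necessity then follows by induction along a chain.

Let $P$ be the bipartite digraph on $V\sqcup W$ with edges given by $R$ and $S$. A walk of $A$ or $B$ lifts to a walk of $P$ with twice the length and the same cost. A closed walk of $P$ projects to closed walks of $A$ and $B$ with half the length and no greater cost. Hence each T2SCC of $P$ meets $V$ and $W$ in T2SCCs with equal periodic costs. Lifts and projections of critical closed walks are critical. So each critical component of $P$ meets $V$ and $W$ in critical components with equal return sets, and this correspondence is bijective.

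Choose an edge $a_i\to b_i$ on a critical cycle of $P$, and let $\psi_i$ be its cost. Then (C2) and (C3) hold. Take $e$ divisible also by the cycle lengths of $P$. There is a walk in $P$ from $b_i$ to $a_i$ of length $2e-1$ and cost $e\lambda_i-\psi_i$. Attaching these edges and walks at the two ends, and padding once, gives
\begin{align*}
A^{k+2e}(a_i,a_j)&\le B^k(b_i,b_j)+e(\lambda_i+\lambda_j)+\psi_i-\psi_j,\\
B^{k+2e}(b_i,b_j)&\le A^k(a_i,a_j)+e(\lambda_i+\lambda_j)-\psi_i+\psi_j.
\end{align*}
Passing to the limit in~\eqref{eq:h} proves (C1).
\end{proof}

\subsection{Analysis and proof of Theorem~\ref{thm:main}}

We shall join $A$ and $B$ by long paths into one digraph. If a local rule lets $A$ imitate every trajectory of $B$, the joined digraph can be retimed to $A$ (Proposition~\ref{prop:collapse}). The same holds with the roles exchanged. We then construct such rules from the invariants.

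\subsubsection{Three operations}
The first lemma is a weighted and quantitative form of Williams' decomposition theorem~\cite{williams}. Let $\sigma$ be the shift on bi-infinite walks. A function of $x$ has \emph{radius} $w$ if it depends only on $x[-w,w]$. A shift-commuting map $\Phi$ has radius $w$ if $x\mapsto(\Phi x)_0$ does.

\begin{lem}\label{lem:recode}
Let $G,G'$ be essential, and let $\Phi$ be a shift-commuting bijection between their bi-infinite walks. Let $\gamma(x)$ and $\gamma'(x)$ be the costs of $x$ and $\Phi x$ from time $0$ to time $1$. Suppose that $\gamma'=\gamma+\chi-\chi\sigma$, and that $\Phi$, $\Phi^{-1}$ and the real function $\chi$ have radius $w\ge1$. Then $\dist(G,G')=O(w)$.
\end{lem}

\begin{proof}
For a map $p$ with finitely many values on the bi-infinite walks of $G$, let $G_p$ have the edges $(p(x),p(\sigma x))$. Call $p$ a \emph{state map} if $x\mapsto(p(\sigma^tx))_t$ is a bijection onto the bi-infinite walks of $G_p$. A cost that is a function of $(p,p\sigma)$ makes $G_p$ a weighted digraph. Write $p\preceq q$ if $p$ is a function of $q$.

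Suppose that $p$ is a state map and $p\preceq q\preceq(p,p\sigma)$. For a value $\alpha$ of $q$, let $\bar\alpha$ be the corresponding value of $p$. A walk $(\alpha_t)$ of $G_q$ projects to the $p$-sequence of a unique $x$. Since $(\bar\alpha_t,\bar\alpha_{t+1})$ determines the value of $q$, we have $q(\sigma^tx)=\alpha_t$. So $q$ is a state map.

Put $R(\bar\alpha,\alpha)=0$. Put $S(\alpha,j)=G_p(\bar\alpha,j)$ whenever some $x$ has $q(x)=\alpha$ and $p(\sigma x)=j$. Then $RS=G_p$. If $S(\alpha,\bar\beta)$ is finite, splicing two $p$-sequences at $\bar\beta$ gives an $x$ with $q(x)=\alpha$ and $q(\sigma x)=\beta$. Hence $SR=G_q$, weighted by the same cost. Reversing time gives the same conclusion when $p\preceq q\preceq(p,p\sigma^{-1})$.

Now take $p(x)=x_0$ and $q(x)=(\Phi x)_0$, and put $p^*(x)=x[-w,w]$ and $q^*(x)=(\Phi x)[-2w,2w]$. Then $q\preceq p^*\preceq q^*$. With cost $\gamma$, we pass from $p$ to $p^*$ in $2w$ of the above steps. One change of potential replaces $\gamma$ by $\gamma'$, because $\chi\preceq p^*$. With cost $\gamma'$, we reach $q^*$ from either $p^*$ or $q$ in $4w$ steps, by adjoining $q\sigma^{\pm1},q\sigma^{\pm2},\dots$ one at a time.
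\end{proof}

A \emph{bridge} of duration $k$ from $u$ to $v$ is an added path of $k$ edges whose interior vertices belong to that bridge alone. Only its total cost matters, since one change of potential redistributes the costs within all bridges.

\begin{lem}\label{lem:parallel}
Let $G^+$ be obtained from $G$ by adding bridges with durations in $[2,w]$, each matched by a walk of $G$. Then $\dist(G,G^+)=O(w)$.
\end{lem}

\begin{proof}
For each bridge $p_0,\dots,p_k$, choose a matching walk $v_0,\dots,v_k$ in $G$. We may assume that $p_j\to p_{j+1}$ costs the same as $v_j\to v_{j+1}$ for $j\ge1$, and at least as much for $j=0$. Let $G^-$ be $G^+$ without the first edge of each added bridge. Trimming reduces $G^-$ to $G$ in at most $w$ steps.

Let $E_l$ be $I$ with additional zeros at $(v_j,p_j)$, for all added bridges and all $0<j<k$ with $k-j\le l$. Then $E_0=I$ and $E_lE_{l+1}=E_{l+1}$. Let $\Gamma$ be $G^+$ or $G^-$. If $0<j<k$ and $k-j\le l+1$, then row $v_{j+1}$ of $E_l$ is entrywise at most row $p_{j+1}$. Hence row $v_j$ of $\Gamma E_l$ is at most row $p_j$. It follows that
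\[
\Gamma E_l=E_{l+1}(\Gamma E_l)\sim(\Gamma E_l)E_{l+1}=\Gamma E_{l+1}.
\]
Finally, $G^+E_w=G^-E_w$. Indeed, a first edge contributes only the entry $(p_0,p_1)$, and that entry is obtained through $v_1$ at no greater cost.
\end{proof}

\begin{lem}\label{lem:delete}
Let $Z$ consist of disjoint essential digraphs $A$ and $U$, and of bridges between them of duration at most $w$. Assume that every walk of $Z$ with both ends in $A$ is matched in $A$. Let $\mathcal B$ be a set of bridges from $U$ to $A$, and let $l\in[1,w]$. If every walk formed by $l$ edges of $U$ followed by a bridge of $\mathcal B$ is matched in $Z-\mathcal B$, then $\dist(Z,Z-\mathcal B)=O(w)$. The time-reversed statement also holds.
\end{lem}

\begin{proof}
In a bi-infinite walk, group each traversal of a bridge of $\mathcal B$ with the $l$ edges of $U$ immediately before it. If fewer than $l$ such edges have occurred since the walk entered $U$, group it with those edges and the entering bridge. These groups do not overlap.

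Let $Z'$ be $Z-\mathcal B$ with one new bridge for each possible group, having the same endpoints, duration and cost. Grouping is a bijection between the bi-infinite walks of $Z$ and $Z'$, and it and its inverse have radius $O(w)$. Costs are only redistributed within groups, so Lemma~\ref{lem:recode} applies. New bridges of the first kind are matched in $Z-\mathcal B$ by hypothesis. Those of the second kind have both ends in $A$ and are matched there. Lemma~\ref{lem:parallel} removes them all.
\end{proof}

\subsubsection{From shadowing to retiming}
Let $A$ and $B$ be essential, with disjoint vertex sets $V$ and $W$. A \emph{coupling} is a sequence $(D_k)_{k\ge0}$ of matrices on $V\sqcup W$ that restrict to $A^k$ on $V$ and to $B^k$ on $W$, and satisfy
\begin{equation}\label{eq:triangle}
D_{k+l}(u,u'')\le D_k(u,u')+D_l(u',u'').
\end{equation}

For a walk $x$ of $B$, let $c[s,t]$ be its cost from time $s$ to time $t$. A pair $(a,\varphi)\in V\times\mathbb R$ is an \emph{anchor of width $w$ at time $t$} if
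\begin{equation}\label{eq:anchor}
\begin{aligned}
D_w(x_{t-w},a)&\le c[t-w,t]+\varphi,\\
D_w(a,x_{t+w})&\le c[t,t+w]-\varphi.
\end{aligned}
\end{equation}
Thus $x$ can make a detour through $a$ at time $t$ at no extra cost. By~\eqref{eq:triangle}, an anchor of width $w$ is also an anchor of every larger width. A sequence $(y_t,\varphi_t)$ in $V\times\mathbb R$ \emph{follows} $x$ if, for all $t$,
\begin{equation}\label{eq:follow}
A(y_t,y_{t+1})\le c[t,t+1]+\varphi_{t+1}-\varphi_t.
\end{equation}

\begin{defnn}[Shadowing rule]
A shadowing rule of radius $M\ge1$ from $B$ to $A$ is a pair of functions $(f,\varphi)$ on the walks of $B$ with $2M$ edges, with the following property. For every bi-infinite walk $x$ of $B$, the values $(y_t,\varphi_t)$ at the words $x[t-M,t+M]$ follow $x$ and are anchors of width $M$.
\end{defnn}

A rule of radius $M$ gives a rule of every larger radius.

\begin{prop}\label{prop:collapse}
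If a coupling admits shadowing rules of radius $M$ from $B$ to $A$ and from $A$ to $B$, then $\dist(A,B)=O(M)$.
\end{prop}

\begin{proof}
Form $Z$ from $A\sqcup B$ by adding a bridge of duration $M$ and cost $D_M(u,v)$ whenever $u,v$ lie on opposite sides and this cost is finite. The construction is symmetric, so it suffices to prove $\dist(Z,A)=O(M)$.

\emph{Step 1: recoding $B$.} Let $U$ have as vertices the walks $z=(z_{-M},\dots,z_M)$ of $B$. Write $c_z$ for costs along $z$. Join $z$ to $z'$ when they are consecutive windows of a walk, with cost
\[
U(z,z')=B(z_0,z_1)+\varphi(z')-\varphi(z).
\]
By~\eqref{eq:follow},
\begin{equation}\label{eq:hom}
A(f(z),f(z'))\le U(z,z').
\end{equation}
Let $\mathcal B_1$ consist of the following bridges of duration $2M$, for $a\in V$, whenever the stated cost is finite:
\begin{align*}
a\to z&:\quad D_M(a,z_{-M})+c_z[-M,0]+\varphi(z),\\
z\to a&:\quad -\varphi(z)+c_z[0,M]+D_M(z_M,a).
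\end{align*}
Let $Z_1$ be $A\sqcup U$ with these bridges.

Take a bi-infinite walk of $Z$. Rewrite each stay in $B$ of at least $2M$ edges as the walk in $U$ formed by its windows. Its first and last $M$ edges, if it has ends, are absorbed into bridges of $\mathcal B_1$. Treat each shorter stay, together with its two bridges, as a separate new bridge from $A$ to $A$. This is a bijection of radius $O(M)$ in both directions. Accumulated costs change only by the potential $\varphi$ on $U$ and by redistribution within bridges. The new bridges from $A$ to $A$ are matched in $A$, by~\eqref{eq:triangle}. Lemmas~\ref{lem:recode} and~\ref{lem:parallel} give $\dist(Z,Z_1)=O(M)$.

\emph{Step 2: the mapping cylinder of $f$.} Put $F(z,f(z))=0$ and
\[
Z_0=\begin{pmatrix}A&F^{\top}U\\UF&U\end{pmatrix},\qquad
E=\begin{pmatrix}I&F^{\top}\\\infty&I\end{pmatrix}.
\]
Thus each edge $z\to z'$ of $U$ gives edges $f(z)\to z'$ and $z\to f(z')$ of the same cost, and the cheapest is kept when several coincide. Let $\mathcal B_0$ be the set of these bridges of duration one.

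By~\eqref{eq:hom}, $F^{\top}UF\ge A$ and $F^{\top}U\ge AF^{\top}$ entrywise. Also $U\ge UFF^{\top}$. Therefore
\begin{align*}
Z_0=EZ_0\sim Z_0E&=\begin{pmatrix}A\\UF\end{pmatrix}\begin{pmatrix}I&F^{\top}\end{pmatrix}\\
&\sim\begin{pmatrix}I&F^{\top}\end{pmatrix}\begin{pmatrix}A\\UF\end{pmatrix}=A.
\end{align*}

\emph{Step 3: exchanging the bridges.} Let $Z_{01}$ be $A\sqcup U$ with both $\mathcal B_0$ and $\mathcal B_1$. Extend $f$ by the identity on $V$. By~\eqref{eq:triangle} and~\eqref{eq:anchor}, each bridge $u\to v$ of $\mathcal B_1$ costs at least $A^{2M}(f(u),f(v))$. By~\eqref{eq:hom}, each edge $u\to v$ of $U$ or $\mathcal B_0$ costs at least $A(f(u),f(v))$. Hence every walk of $Z_{01}$ with both ends in $A$ is matched in $A$.

A walk $z\to z'\to a$ that ends with a bridge of $\mathcal B_1$ is matched by the edge $z\to f(z')$ and a walk of $A$. A walk $a\to z\to z'$ that starts with such a bridge is matched by a walk of $A$ and the edge $f(z)\to z'$. Two applications of Lemma~\ref{lem:delete} with $l=1$ remove $\mathcal B_1$. So $\dist(Z_{01},Z_0)=O(M)$.

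To remove $\mathcal B_0$ instead, take $l=2M-1$. A walk of $l$ edges of $U$ followed by a bridge of $\mathcal B_0$ has the form $z^0,\dots,z^{2M-1},y_{2M}$. Here $z^t=x[t-M,t+M]$ for some walk $x$ of $B$, chosen so that the cost is $c[0,2M]+\varphi_{2M}-\varphi_0$. By~\eqref{eq:anchor}, this is at least
\[
-\varphi_0+c[0,M]+D_M(x_M,y_{2M}),
\]
the cost of the bridge $z^0\to y_{2M}$ in $\mathcal B_1$. Likewise, a walk $y_0,z^1,\dots,z^{2M}$ that starts with a bridge of $\mathcal B_0$ costs at least
\[
D_M(y_0,x_M)+c[M,2M]+\varphi_{2M},
\]
the cost of the bridge $y_0\to z^{2M}$ in $\mathcal B_1$. Two more applications of Lemma~\ref{lem:delete} give $\dist(Z_{01},Z_1)=O(M)$.

The chain $Z,Z_1,Z_{01},Z_0,A$ proves the claim.
\end{proof}

\subsubsection{Construction of shadowing rules}
A rule has no clock, so the times at which it places anchors must be read from the trajectory. On a periodic trajectory its output must have the same period. This is the reason for (C2) and (C3).

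\begin{prop}\label{prop:rule}
Fix a coupling, let $B$ have order at most $N$, and let $1\le K\le K'$. Assume that:
\begin{enumerate}
\item[(P1)] every walk of $B$ with $2K$ edges has an anchor of width $K$ at its midpoint;
\item[(P2)] every bi-infinite walk of $B$ with least period $p\le2K$ is followed by a $p$-periodic sequence of anchors of width $K'$.
\end{enumerate}
Then there is a shadowing rule from $B$ to $A$ of radius $O(K'\log^*(N+K'))$.
\end{prop}

\begin{proof}
Fix one anchor for each walk in (P1). Fix one sequence in (P2) for a representative of each periodic orbit, and shift it along with the walk. This is consistent because the sequence is $p$-periodic.

Let $x$ be a bi-infinite walk. The \emph{color} of a time $t$ is the word $x[t-4K',t+4K']$. There are at most $q=N^{8K'+1}$ colors. Call $t$ \emph{periodic} if its color has a period at most $2K$. That word then extends to a bi-infinite walk with the same period. By (K3), two periodic times at distance at most $2K'$ have the same extension, and all times between them are periodic. The periodic times thus form runs, each with a single extension, and different runs are more than $2K'$ apart. Give each periodic time the anchor prescribed by (P2) for its extension.

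Call $t$ a \emph{candidate} if it is more than $2K'$ away from every periodic time. Two distinct candidates at distance at most $2K$ have different colors, since equal colors would make them periodic. We thin the candidates in stages. Put $d_0=1$ and $d_{j+1}=\min(2d_j,2K)$, stopping at $2K$. Suppose that the current set has gaps at least $d_j$. Join consecutive elements whose gap is less than $d_{j+1}$. This gives properly colored paths, and we keep the maximal independent set chosen by (K4).

The new gaps are at least $d_{j+1}$, and every discarded element is within $d_{j+1}$ of a retained one. Call the final survivors \emph{markers}. They are at least $2K$ apart. Since $\sum_jd_j\le6K$, every candidate is within $6K$ of a marker. Whether $t$ is a marker depends only on $x$ within distance $O(K'+K\log^*q)$ of $t$. Give each marker its anchor from (P1).

Consecutive anchored times $t<t'$ satisfy $t'-t=O(K')$. If they lie in one periodic run, then $t'=t+1$ and~\eqref{eq:follow} holds. Otherwise $t'-t$ is at least the sum of their widths. Then~\eqref{eq:triangle} and~\eqref{eq:anchor} give
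\[
A^{t'-t}(y_t,y_{t'})\le c[t,t']+\varphi_{t'}-\varphi_t.
\]
Fill the gap with an optimal walk of $A$, fixed in advance for these endpoints and this length. Define the intermediate values of $\varphi$ from left to right by equality in~\eqref{eq:follow}. The displayed inequality gives~\eqref{eq:follow} at the last step.

The resulting sequence follows $x$. At any time, combine~\eqref{eq:follow} with the first inequality of~\eqref{eq:anchor} at the preceding anchored time, and with the second at the next one. This shows that every term is an anchor of width $O(K')$. All choices commute with the shift and have radius $O(K'+K\log^*q)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part II]
Assume (C1)--(C3). A change of potential on $B$ makes all $\psi_i$ zero. By trimming we may assume that $A$ and $B$ are essential. This removes no walk between vertices of T2SCCs.

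\emph{Step 1: a coupling.} We claim that for all sufficiently large multiples $\nu$ of $e$,
\begin{equation}\label{eq:uniform}
A^{k+2\nu}(a_i,a_j)\le B^k(b_i,b_j)+\nu(\lambda_i+\lambda_j)
\end{equation}
for all $i,j$ and all $k\ge0$. Fix $i,j$ and the residue $r$ of $k$ modulo $e$. Let $h$ be the common value in (C1). If $h=+\infty$, the right side is infinite. If $h$ is finite, then $\lambda_i=\lambda_j$. For large $\nu$ the left side equals $h+(k+2\nu)\lambda_i$, while $B^k(b_i,b_j)\ge h+k\lambda_i$.

Suppose that $h=-\infty$. Let $\mu$ be the least value of $\lambda$ among the T2SCCs visited by walks of $B$ from $b_i$ to $b_j$ with length congruent to $r$. Decomposing these walks into a path and cycles gives $B^k(b_i,b_j)\ge k\mu-C$ for a constant $C$. Since $h=-\infty$, we have $2\mu<\lambda_i+\lambda_j$.

After inserting a closed walk of length divisible by $e$, one of these walks passes through a base state $b_l$ with $\lambda_l=\mu$. Apply (C1) to the pairs $(i,l)$ and $(l,j)$. This gives a walk of $A$ from $a_i$ through $a_l$ to $a_j$ with length congruent to $r$. Padding at $a_l$ shows that the left side of~\eqref{eq:uniform} is at most $(k+2\nu)\mu+C'$ for large $\nu$. So~\eqref{eq:uniform} holds once $\nu(\lambda_i+\lambda_j-2\mu)\ge C+C'$. This proves the claim.

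Fix $\nu$ so that~\eqref{eq:uniform} also holds with $A$ and $B$ exchanged. Form $H$ from $A\sqcup B$ by adding bridges $a_i\to b_i$ and $b_i\to a_i$ of duration $\nu$ and cost $\nu\lambda_i$. Let $D_k$ be the restriction of $H^k$ to $V\sqcup W$. By~\eqref{eq:uniform}, every excursion from one side to the other and back is matched on the side where it starts. Hence $(D_k)$ is a coupling.

\emph{Step 2: condition (P1).} A critical closed walk of length $2\nu$ at $b_i$ is matched by the two bridges through $a_i$. By Lemma~\ref{lem:turnpike}, there is therefore a $K$ such that every walk of $B$ of length $K$ is matched by a walk of $H$ that visits $V$.

Apply this to both halves of a walk $x[-K,K]$. Then replace the part between the two visits to $V$ by a matching walk of $A$. The new walk is at some $a\in V$ at time $0$, so
\[
D_K(x_{-K},a)+D_K(a,x_K)\le c[-K,K].
\]
With $\varphi=D_K(x_{-K},a)-c[-K,0]$, the pair $(a,\varphi)$ is an anchor.

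\emph{Step 3: condition (P2).} Let $x$ be a $p$-periodic walk of $B$. We choose a $p$-periodic walk $y$ of $A$ and a strongly connected subgraph $\Gamma$ of $H$ as follows.
\begin{itemize}
\item If $x$ is critical, let $b_i$ be the base state of its critical component. By (C3), choose $y$ in the critical component of $a_i$. Let $\Gamma$ consist of these two critical components and the two bridges with index $i$.
\item Otherwise, let $b_i$ be any base state in the T2SCC of $x$. By (C2), choose $y$ in the T2SCC of $a_i$, with cost per period at most that of $x$. Let $\Gamma$ consist of these two T2SCCs and the two bridges with index $i$.
\end{itemize}
Subtract $\lambda_i$ from every edge cost. This affects neither~\eqref{eq:anchor} nor~\eqref{eq:follow}.

Walk in $\Gamma$ from $x_0$ to $y$, and continue along $y$ until the length is divisible by $e$. Shift $y$ so that the endpoint is $y_0$. Completing this walk to a closed walk, traversed $e$ times, gives a walk from $y_0$ to $x_0$ of length divisible by $e$. For $t\in[0,p-1]$, go from $x_t$ along $x$ to $x_{pe}=x_0$, then to $y_0$, and then along $y$ to $y_t$. The length is again divisible by $e$, and we get a walk from $y_t$ to $x_t$ in the same way.

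All these walks pass through $b_i$. Padding there gives them any large length $w$ divisible by $pe$, at a cost independent of $w$. For such $w$ we have $x_{t\pm w}=x_t$.

If $x$ is critical, every cycle of $\Gamma$ has cost zero. So there is a function $\pi$ such that every walk in $\Gamma$ from $u$ to $v$ costs $\pi(v)-\pi(u)$. Then $\varphi_t=\pi(y_t)-\pi(x_t)$ satisfies~\eqref{eq:anchor} and~\eqref{eq:follow}.

If $x$ is not critical, choose a $p$-periodic $\varphi$ satisfying~\eqref{eq:follow}. This is possible because $y$ costs no more per period than $x$. The costs $c[t-w,t]$ and $c[t,t+w]$ tend to infinity with $w$, so~\eqref{eq:anchor} holds for large $w$.

There are finitely many walks of period at most $2K$, so one width $K'\ge K$ serves them all. Proposition~\ref{prop:rule} gives a rule from $B$ to $A$. By symmetry there is also one from $A$ to $B$. Proposition~\ref{prop:collapse} completes the proof.
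\end{proof}

\subsection{Connection to reachable time steps and decidability}

\begin{cor}\label{cor}
Let $A$ and $B$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If each is strongly connected and has exactly one critical component, they are equivalent if and only if $\min_iA^p(i,i)=\min_iB^p(i,i)$ for all $p\ge1$.
\item If both are cost-free, they are equivalent if and only if one can choose states $a_1,\dots,a_s$ and $b_1,\dots,b_s$, one from each T2SCC, such that $\Theta^A(a_i)=\Theta^B(b_i)$ and the sets $\rho(a_i,a_j)$ and $\rho(b_i,b_j)$ differ in finitely many elements, for all $i,j$. For two controllable cost-free BCNs, equality of the return sets suffices.
\item Equivalence is decidable for rational costs. For cost-free networks given by their matrices, it is polynomial-time equivalent to graph isomorphism.
\end{enumerate}
\end{cor}

\begin{proof}
(1) The stated condition is (C2). It implies (C3), because $\Theta(a)=\{p:\tau_a(p)=p\lambda(a)\}$. It implies (C1), because Lemma~\ref{lem:turnpike} gives $A^k(a,a)=\tau_a(k)$ for all large $k$.

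(2) The critical components are the T2SCCs, so (C2) and (C3) coincide. The transfer costs lie in $\{0,\infty\}$ and record the eventual membership in $\rho$. In a controllable network, $\rho(a,a)$ eventually consists of the multiples of $\gcd\Theta(a)$.

(3) Let $N$ bound both orders and take $e=N!$. Transfer costs are computed from shortest walks and negative cycles in the digraph on pairs (vertex, time modulo $e$). By (K1), the periodic costs are found by computing normalized powers of each T2SCC until they repeat. Return sets are found by (K2). There are finitely many base lists, and for each pair of lists (C1) is a finite system of linear conditions on the $\psi_i$.

In the cost-free case, $A^e$ is idempotent by (K2), and repeated squaring computes it in polynomial time. On the vertices of T2SCCs, write $u\preceq v$ if $A^e(u,v)=0$. The classes of this preorder are the cyclic classes of the T2SCCs. Let $[a]+r$ be the class reached from $a$ in $r$ steps within its T2SCC. Then
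\[
[a]+r\preceq[a']+r'\iff h_{r-r'}(a,a')=0.
\]
So (2) asks for an isomorphism of the two partial orders that commutes with $+1$ and preserves return sets. A return set is determined by its gcd and its elements up to $N^2$. The question thus reduces to graph isomorphism. Conversely, by (2), two reflexive partial orders, viewed as cost-free matrices, are equivalent exactly when they are isomorphic. A graph is encoded by its vertex--edge incidence order.
\end{proof}

\subsection{The number of retimings}

\begin{theorem}\label{thm:lag}
Let $A$ and $B$ be equivalent cost-free matrices whose digraphs contain a cycle, with orders at most $N$ and indices of convergence at most $\kappa$. Then
\[
\dist(A,B)=O(\kappa\log^*N).
\]
In particular, $\dist(A,B)=O(N^2\log^*N)$. Conversely, for all powers of two $\kappa\ge2$ and $N\ge\kappa^2$, there are two equivalent controllable cost-free BCNs, with at most $N$ states and index of convergence $\kappa$, whose distance is at least $\kappa(\log^*N-3)/2$.
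\end{theorem}

\begin{proof}
(Upper bound). By (K2), we may assume $\kappa\le N^2$. A vertex that ends a walk of length $\kappa$ ends arbitrarily long walks, and likewise for starting vertices. So $O(\kappa)$ trimmings make $A$ and $B$ essential, and their indices do not increase.

Take the coupling $(D_k)$ from the proof of Theorem~\ref{thm:main}, with $\psi_i=0$ and $\nu\ge\kappa$. It is cost-free. Let $D'_k=D_k$ on $V\times V$ and on $W\times W$. For $u,v$ on opposite sides, put $D'_k(u,v)=0$ if $k\ge\kappa$ and $D_{k'}(u,v)=0$ for some $k'\equiv k\pmod e$.

This is again a coupling. To check~\eqref{eq:triangle}, suppose that both terms on its right side are zero and at least one changes sides. Then $k+l\ge\kappa$, and $H$ has a walk from $u$ to $u''$ whose length is at least $\nu\ge\kappa$ and congruent to $k+l$. Hence $D'_{k+l}(u,u'')=0$. This follows from the definition if the endpoints lie on opposite sides, and from the periodicity of the powers otherwise.

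We verify (P1) and (P2) for $D'$ with $K=K'=\kappa$ and $\varphi=0$. If $B^{2\kappa}(u,v)=0$, then $B^{2(\kappa+je)}(u,v)=0$ for all $j\ge0$. For large $j$, (P1) for $D$ gives $a\in V$ with $D_{\kappa+je}(u,a)=D_{\kappa+je}(a,v)=0$. So $D'_\kappa(u,a)=D'_\kappa(a,v)=0$.

If $x$ is $p$-periodic, Step~3 of that proof gives a $p$-periodic sequence of anchors for $D$ that follows $x$. They have width $\kappa+jpe$ for large $j$, and so they are anchors of width $\kappa$ for $D'$. The same holds with $A$ and $B$ exchanged. Propositions~\ref{prop:rule} and~\ref{prop:collapse} give the bound.

(Lower bound). Put $d=\kappa/2$ and $q=N/d\ge4d$. Let $G_q$ be the cost-free digraph on $[1,q]\times[0,d-1]$ with edges
\[
(i,t)\to(i,t+1)\ \ (t<d-1),\qquad(i,d-1)\to(j,0)\ \ (j\ne i).
\]
Both $G_q$ and $G_4$ are strongly connected, with return set $\{2d,3d,\dots\}$ and index of convergence $2d$. Their orders are powers of two, and they are equivalent by Corollary~\ref{cor}(2).

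A retiming $RS\sim SR$ assigns an intermediate vertex to each edge of $RS$, and consecutive edges receive the ends of an edge of $SR$. So a chain of length $\ell$ maps the walks of $G_q$ with $\ell$ edges to vertices of $G_4$, sending consecutive windows to adjacent vertices.

Put $r=\lfloor\ell/d\rfloor$. A window that starts with second coordinate $0$ is a word $i_0\cdots i_r$ whose adjacent letters differ. Color it by the first coordinate of its image. Every walk of length $d$ in $G_4$ changes the first coordinate. Hence the overlapping words $i_0\cdots i_r$ and $i_1\cdots i_{r+1}$ have different colors.

We now use the argument of~\cite{harner,linial}. Given such a coloring with $C$ colors, color each word that is one letter shorter by the set of colors of its right extensions. The color of $i_0\cdots i_r$ belongs to the set for $i_0\cdots i_{r-1}$, but not to the set for $i_1\cdots i_r$. So this is again such a coloring, with at most $2^C$ colors. After $r$ repetitions, starting from $C=4$, the $q$ single letters have distinct colors. Thus $\log^*q\le r+2$. Since $N\le q^2\le2^q$, we obtain $\ell\ge dr\ge d(\log^*N-3)$.
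\end{proof}

\begin{rmk}
In terms of $N$ alone, the bound is optimal up to the factor $\log^*N$. Take two cycles of lengths $c\ge2$ and $c+1$. Let $A$ have one edge from the first to the second, and let $B$ have all such edges. They are equivalent by Corollary~\ref{cor}(2). We have $\kappa(B)=1$, while $\kappa(A)>c^2-c$ because $c^2-c-1$ is not a nonnegative integer combination of $c$ and $c+1$. Since $(SR)^{k+1}=S(RS)^kR$, a retiming changes the index by at most one. Hence $\dist(A,B)\ge c^2-c$.
\end{rmk}

\section{Example}\label{sec:4}

First consider the cost-free BCN used in~\cite{zhu},
\[
L=\delta_8[2,5,3,5,6,4,8,7,4,5,4,5,6,7,8,7],
\]
where the two blocks of eight entries list the successors under the two input values. Its T2SCCs are $\{3\}$, $\{4,5,6\}$ and $\{7,8\}$, with return sets $\mathbb Z^+$, $3\mathbb Z^+$ and $2\mathbb Z^+$. Each of them reaches the next. The periods are pairwise coprime, so $\rho(3,4)$, $\rho(3,7)$ and $\rho(4,7)$ are cofinite. (The first two pairs are printed as transient in~\cite{zhu}, but the self-loop at state $3$ makes them primitive.) By Corollary~\ref{cor}(2), a cost-free BCN is equivalent to this one exactly when it has three T2SCCs, with these return sets, that reach one another in this order.

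In general the categories do not suffice, even together with the return sets. Take two cycles of length three. Join the first to the second by one edge, or by two edges from one state to two different states. In both digraphs all pairs from the first cycle to the second are imprimitive. Their reachable time steps occupy one residue class modulo $3$ in the first digraph and two in the second. So the digraphs are not equivalent.

Finally, costs create an obstruction that neither long horizons nor periodic costs detect. Consider the controllable BCNs with cost matrices
\[
A=\begin{pmatrix}0&1&1&1\\1&\infty&0&0\\1&0&\infty&0\\1&0&0&\infty\end{pmatrix},\qquad
B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
For every $k\ge2$, the matrix $A^k$ is $B^k=B$ with its second state repeated three times. All periodic costs are zero in both networks. Hence (C1) and (C2) hold, and the networks become equivalent when costs are forgotten. However, the critical component $\{2,3,4\}$ of $A$ has return set $\{2,3,\dots\}$, whereas both critical components of $B$ have return set $\mathbb Z^+$. So (C3) fails, and no chain of retimings joins $A$ to $B$.

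\section{Conclusions}\label{sec:5}

Transfer costs, periodic costs and critical return sets determine a BCN with stage costs up to retiming, and equivalence is decidable for rational costs. Without costs, the transfer costs are the eventual sets of reachable time steps between T2SCCs, and $O(\kappa\log^*N)$ retimings connect any two equivalent networks. The intermediate networks in our construction can have exponentially many states in $N$, and we do not know whether this is necessary. The optimal number of retimings in the presence of costs also remains to be found.

\begin{thebibliography}{99}

\bibitem{kauffman}
S.~Kauffman, ``Metabolic stability and epigenesis in randomly constructed genetic nets,'' {\em Journal of Theoretical Biology}, vol.~22, pp.~437--467, 1969.

\bibitem{cheng}
D.~Cheng, H.~Qi, and Z.~Li, {\em Analysis and Control of Boolean Networks: A Semi-tensor Product Approach}. Springer, 2011.

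\bibitem{zhao}
Y.~Zhao, H.~Qi, and D.~Cheng, ``Input-state incidence matrix of Boolean control networks and its applications,'' {\em Systems \& Control Letters}, vol.~59, pp.~767--774, 2010.

\bibitem{laschov}
D.~Laschov and M.~Margaliot, ``Controllability of Boolean control networks via the Perron--Frobenius theory,'' {\em Automatica}, vol.~48, pp.~1218--1223, 2012.

\bibitem{fornasini}
E.~Fornasini and M.~E. Valcher, ``Optimal control of Boolean control networks,'' {\em IEEE Transactions on Automatic Control}, vol.~59, pp.~1258--1270, 2014.

\bibitem{zhu}
Q.~Zhu, Z.~Gao, Y.~Liu, and W.~Gui, ``Categorization problem on controllability of Boolean control networks,'' arXiv preprint, April 2019.

\bibitem{brunovsky}
P.~Brunovsk\'y, ``A classification of linear controllable systems,'' {\em Kybernetika}, vol.~6, pp.~173--188, 1970.

\bibitem{leiserson}
C.~E. Leiserson and J.~B. Saxe, ``Retiming synchronous circuitry,'' {\em Algorithmica}, vol.~6, pp.~5--35, 1991.

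\bibitem{williams}
R.~F. Williams, ``Classification of subshifts of finite type,'' {\em Annals of Mathematics}, vol.~98, pp.~120--153, 1973; errata, vol.~99, pp.~380--381, 1974.

\bibitem{kr99}
K.~H. Kim and F.~W. Roush, ``The Williams conjecture is false for irreducible subshifts,'' {\em Annals of Mathematics}, vol.~149, pp.~545--558, 1999.

\bibitem{kr86}
K.~H. Kim and F.~W. Roush, ``On strong shift equivalence over a Boolean semiring,'' {\em Ergodic Theory and Dynamical Systems}, vol.~6, pp.~81--97, 1986.

\bibitem{kr92}
K.~H. Kim and F.~W. Roush, ``Strong shift equivalence of Boolean and positive rational matrices,'' {\em Linear Algebra and its Applications}, vol.~161, pp.~153--164, 1992.

\bibitem{akin}
E.~Akin, M.~Mrozek, M.~Przybylski, and J.~Wiseman, ``A complete invariant for shift equivalence for Boolean matrices and finite relations,'' arXiv:2405.16243, 2024.

\bibitem{poirier}
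L.~Poirier and V.~Salo, ``Contractible subshifts,'' arXiv:2401.16774, 2024.

\bibitem{bw}
M.~Boyle and J.~B. Wagoner, ``Positive algebraic K-theory and shifts of finite type,'' in {\em Modern Dynamical Systems and Applications}. Cambridge University Press, 2004.

\bibitem{krieger}
W.~Krieger, ``On the subsystems of topological Markov chains,'' {\em Ergodic Theory and Dynamical Systems}, vol.~2, pp.~195--202, 1982.

\bibitem{boyle}
M.~Boyle, ``Lower entropy factors of sofic systems,'' {\em Ergodic Theory and Dynamical Systems}, vol.~3, pp.~541--557, 1983.

\bibitem{cole}
R.~Cole and U.~Vishkin, ``Deterministic coin tossing with applications to optimal parallel list ranking,'' {\em Information and Control}, vol.~70, pp.~32--53, 1986.

\bibitem{harner}
C.~C. Harner and R.~C. Entringer, ``Arc colorings of digraphs,'' {\em Journal of Combinatorial Theory, Series B}, vol.~13, pp.~219--225, 1972.

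\bibitem{linial}
N.~Linial, ``Locality in distributed graph algorithms,'' {\em SIAM Journal on Computing}, vol.~21, pp.~193--201, 1992.

\bibitem{bcoq}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, {\em Synchronization and Linearity}. Wiley, 1992.

\bibitem{schwarz}
\v{S}.~Schwarz, ``On a sharp estimation in the theory of binary relations on a finite set,'' {\em Czechoslovak Mathematical Journal}, vol.~20, pp.~703--714, 1970.

\bibitem{fine}
N.~J. Fine and H.~S. Wilf, ``Uniqueness theorems for periodic functions,'' {\em Proceedings of the American Mathematical Society}, vol.~16, pp.~109--114, 1965.

\end{thebibliography}

\end{document}
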